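# Survival probability in the "multifractal" Rosenzweig–Porter model beyond the Wigner–Weisskopf approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the averaged survival probability $R_N(t)$ of real Rosenzweig–Porter matrices with box-distributed diagonal entries and independent, symmetrically distributed hoppings. Under one moment condition of order $s\in(1,2)$, we prove that $R_N$ is approximated by the density of the total length of a classical branching process. The error is polynomially small at times comparable to the inverse level width, provided this width is polynomially separated from the level spacing and the bandwidth.

For hoppings of large-deviation form, Khaymovich and Kravtsov predicted $R_N(t)\approx\exp[-(E_0t)^\kappa]$. We assume that the large-deviation function is concave, and $C^2$ near the relevant point. In the multifractal phase with $0<\kappa<1$ we prove that $-\ln R_N(t)\sim y_0(E_0t)^{(1+\kappa)/2}$, with $y_0$ explicit, from $E_0t\gg1$ until $R_N$ reaches a small negative power of $N$. The exponent $\kappa$ describes the initial decay. In the weakly ergodic phase with $0<\kappa<1$ we prove a power-law lower bound, which excludes the predicted stretched exponential.

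## 1 Introduction

Random matrices with a preferred basis are among the simplest models whose states can be extended without being ergodic. The Rosenzweig–Porter (RP) ensemble [1] adds a weak full random matrix to a random diagonal one. Its non-ergodic extended phase was found in [2] and established rigorously in [3]. The recent local laws of [4] allow an essentially arbitrary unperturbed matrix, but require the rescaled hoppings to have bounded moments of all orders. In the Gaussian case a state prepared on one site decays exponentially [5].

The effective couplings that arise in many-body problems and on hierarchical graphs are distributed much more broadly. Khaymovich and Kravtsov [6] modelled them by a large-deviation, or "multifractal", law. Using the Wigner–Weisskopf approximation in the form given by Monthus [7], they obtained as their main result

$$R_N(t)\approx\exp[-(E_0t)^\kappa],\qquad 1\lesssim(E_0t)^\kappa\lesssim\ln N,\tag{1}$$

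in parts of both the multifractal and the weakly ergodic phase.

The closest later work is that of Lunkin and Tikhonov [9] on the Lévy–RP ensemble [7, 8], whose hoppings have a pure power-law tail of index $1+\kappa$. From the cavity equation they derived, non-rigorously, a scalar self-consistency condition and the short-time law, and they predicted the long-time exponent $(1+\kappa)/2$. Their long-time argument freezes the frequency dependence of the level width, a step they describe as not fully controllable. Their numerical inversion gave a coefficient different from the frozen one.

In this paper we give a rigorous theory for general hopping laws, with finite-$N$ error bounds. It proves the exponent predicted in [9] and extends it to the large-deviation class, including the log-normal ensemble. It also determines the coefficient and covers a time window that grows with $N$. We show separately that (1) fails in the weakly ergodic phase.

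### 1.1 The model

Let $H$ be a real symmetric $N\times N$ matrix with independent entries on and above the diagonal. The $\varepsilon_j=H_{jj}$ are uniform on $[-W/2,W/2]$. The $H_{jk}$, $j<k$, are copies of a random variable $h$ with a symmetric law. We study

$$R_N(t)=\mathbb E\,|(e^{-itH})_{11}|^2 .\tag{2}$$

In the *multifractal RP model* of [6], $W$ is fixed and

$$g=-\ln h^2/\ln N\quad\text{has density}\quad C_NN^{F(g)}.\tag{3}$$

We assume that $F:\mathbb R\to[-\infty,0]$ is concave, is finite on a nondegenerate interval, attains the value $0$ at some $g_0$, and tends to $-\infty$ at $\pm\infty$. This covers the log-normal ensemble and the Lévy ensemble with Pareto entries.

### 1.2 A branching representation

For any hopping law, put $\nu(dx)=(N/W)\,\mathbb P(|h|\in dx)$ and

$$k(u,v)=2\pi\,\frac uv\int x^2J_1\big(2x\sqrt{uv}\big)^2\,\nu(dx),\qquad u,v>0,\tag{4}$$

where $J_1$ is the Bessel function.

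Consider a population in which every individual has a length. An individual of length $u$ independently produces children whose lengths form a Poisson process of intensity $k(u,v)\,dv$. Let $T_u\in[u,\infty]$ be the total length of an individual of length $u$ and all its descendants. Define $\mathcal R_\nu$ on $(0,\infty)$ by

$$\mathcal R_\nu(t)\,dt=\int_0^\infty\mathbb P(T_u\in dt)\,du.\tag{5}$$

**Theorem 1.** *Fix $s\in(1,2)$, and let $\Omega>0$ satisfy*

$$\frac{N\Omega}{W}\,\mathbb E\min\big(|h/\Omega|^2,|h/\Omega|^s\big)\le1.\tag{6}$$

*Then the measure in (5) has a continuous density $\mathcal R_\nu$, and for all $t>0$*

$$|R_N(t)-\mathcal R_\nu(t)|\le C(1+\Omega t)^C\delta^{\,c},\qquad \delta=\frac\Omega W+\frac W{N\Omega}.\tag{7}$$

*The constants $C,c>0$ depend only on $s$.*

### 1.3 Dynamical phases

We now take the model (3) and let $N\to\infty$. In the multifractal exponential phase, the prediction of [6] is correct.

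**Theorem 2.** *Suppose that $F(g)-g$ has a unique maximizer $g_1$, and that $\tau_1=g_1-F(g_1)-1$ satisfies $0<\tau_1<\min(1,g_1/2)$. Put $E_1=2\pi N\,\mathbb Eh^2/W$. There is $c>0$ such that, for large $N$,*

$$|R_N(t)-e^{-E_1t}|\le N^{-c}\qquad\text{whenever }0\le E_1t\le N^c.$$

The two phases for which (1) was predicted are described by a number $\tau^*$:

- **multifractal (MF):** $\tau^*>0$ and $F(2\tau^*)=\tau^*-1$;
- **weakly ergodic (WE):** $\tau^*<0$ and $F(2\tau^*)=-1$.

In both cases we assume that $F$ is $C^2$ near $2\tau^*$ and that

$$\kappa:=2F'(2\tau^*)-1\in(0,1).\qquad\text{We put }\ \beta=\frac{1+\kappa}2.\tag{8}$$

Let $\pi_N(x)$ be the density of $\ln|h|$ at $\ln x$. We define $E_0=N^{-\tau^*+o(1)}$ by

$$NE_0\,\pi_N(E_0)=W\quad\text{(MF)},\qquad\qquad N\pi_N(E_0)=1\quad\text{(WE)}.\tag{9}$$

The following is our main result.

**Theorem 3.** *In case (MF) the following hold.*

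*(i) $R_N(x/E_0)$ converges locally uniformly to a function $\mathcal R_\kappa(x)$ that depends only on $\kappa$, and*

$$1-\mathcal R_\kappa(x)\sim\frac{\pi\,\Gamma(1-\beta)}{\kappa\,\Gamma(\beta)}\,x^\kappa\qquad(x\downarrow0).$$

*(ii) There is $c>0$ such that, whenever $E_0t_N\to\infty$ and $(E_0t_N)^\beta\le c\ln N$,*

$$-\ln R_N(t_N)=(y_0+o(1))\,(E_0t_N)^{(1+\kappa)/2},\qquad y_0=\left[\frac{\pi\,\Gamma(\kappa)\,\Gamma(1-\beta)\,\Gamma(2-1/\beta)}{\beta\,\Gamma(\beta)^3}\right]^{\beta/\kappa}.\tag{10}$$

For the Lévy ensemble, $y_0^{1/\beta}E_0$ is the width $\Gamma_0$ of [9]. Their frozen-frequency coefficient is therefore asymptotically exact.

**Theorem 4.** *In case (WE) there is $c>0$ such that, for large $N$,*

$$R_N(t)\ge c\,(E_0t)^{-2}\qquad\text{for }1\le E_0t\le\exp\big((\ln N)^{1/4}\big).$$

The paper is organized as follows. Section 2 treats the branching process. Sections 3 and 4 derive its equation from the finite matrix, and Section 5 proves Theorems 1 and 2. Sections 6 and 7 prove Theorems 3 and 4. The Appendix evaluates the constants and the short-time law.

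## 2 The branching equation and its stability

In Sections 2–4 and in the proof of Theorem 1 we use units with $\Omega=1$. Thus $\int\min(x^2,x^s)\,d\nu\le1$ and $\delta=1/W+W/N$. Put

$$b=s/2\in(\tfrac12,1),\qquad \varpi(u)=\sqrt u+u .$$

The Laplace variable $z$ satisfies $q:=\operatorname{Re}z\ge1/M$ and $|z|\le M$, where $M\ge2$. We write $f\lesssim g$ for $f\le CM^Cg$. The constants $C,c$ depend only on $s$ and may change from line to line.

Let $\mathcal Kf(u)=\int k(u,v)f(v)\,dv$. We use the standard facts [14]

$$J_1(y)^2\le\min(y^2/4,\,C/y),\qquad \int_0^\infty J_1(2\sqrt{wv})^2\,\frac{dv}v=1 .$$

Apply the integral identity to the part $x\le1$ of (4), and the bound $J_1(y)^2\le Cy^{s-2}$ to the part $x>1$. This gives

$$|\mathcal Kf(u)|\le2\pi u\|f\|_\infty+Cu^b\int_0^\infty v^{b-2}|f(v)|\,dv.\tag{11}$$

For $L\ge1$, define $k_L$ and $\mathcal K_L$ by restricting (4) to $x\le L$. Then

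$$\int_{x\le L}x^2d\nu\le L,\qquad \mathcal K_L1\le2\pi Lu,\qquad 0\le k-k_L\le CL^{1-s}u^{1/2}v^{-3/2}.\tag{12}$$

**Lemma 5.** *We have $\mathbb Ee^{-zT_u}=e^{-\psi_z(u)}$, where*

$$\psi_z(u)=zu+\mathcal K(1-e^{-\psi_z})(u),\tag{13}$$

*$\operatorname{Re}\psi_z(u)\ge qu$ and $|\psi_z(u)|\lesssim u+u^b$. For every real $q>0$,*

$$\psi_q(u)\le(q+2\pi)u+C(1+q)^{1-b}u^b.\tag{14}$$

*Proof.* Apply the exponential formula for Poisson processes generation by generation. It shows that $\psi_q$ is the increasing limit of the iterates of (13) started from $qu$.

If an iterate is at most $(q+2\pi)u+yu^b$, then by (11) the next obeys the same bound with $y$ replaced by $C[(1+q)^{1-b}+y^{(1-b)/b}]$. Since $(1-b)/b<1$, this proves (14).

For complex $z$ we have $|1-e^{-zT}|\le4(1-e^{-|z|T})$. So the integral in the exponential formula converges absolutely, and $|\psi_z|\le4\psi_{|z|}$. The bound on the real part follows from $|\mathbb Ee^{-zT_v}|\le1$. ∎

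**Lemma 6.** *Let $\Psi$ be a random function with $\operatorname{Re}\Psi\ge0$ and $\sup_u\mathbb E|\Psi(u)|/\varpi(u)<\infty$. Suppose that*

$$\mathbb E\big|\Psi(u)-zu-\mathcal K_L(1-e^{-\Psi})(u)\big|\le\epsilon\,\varpi(u)\qquad\text{for all }u.$$

*Then $\mathbb E|\Psi-\psi_z|\lesssim(\epsilon+L^{1-s})\,\varpi$.*

*Proof.* Put $\theta=\operatorname{Re}\psi_z$, $a=(1-e^{-\theta})/\theta\le1$ and $d=\mathbb E|\Psi-\psi_z|$. Integrating along the segment between $\Psi$ and $\psi_z$ gives $|e^{-\Psi}-e^{-\psi_z}|\le a|\Psi-\psi_z|$. By (12) and Lemma 5, $(\mathcal K-\mathcal K_L)|1-e^{-\psi_z}|\lesssim L^{1-s}\varpi$. Hence

$$d\le\epsilon'\varpi+\mathcal K(ad),\qquad \epsilon'\lesssim\epsilon+L^{1-s}.$$

The real part of (13) gives $\theta-\mathcal K(a\theta)\ge qu$. For $w(u)=2\sqrt u\,\mathbf 1_{u\le1}$, (11) gives $\mathcal Kw\le C(u+u^b)\le\sqrt u+Cu$. Therefore $w-\mathcal K(aw)\ge\sqrt u-Cu$. For a large constant $C$, the function $\chi=w+C\theta/q$ thus satisfies

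$$\chi-\mathcal K(a\chi)\ge\varpi,\qquad \varpi\le\chi\lesssim\varpi .$$

Let $\lambda=\sup d/\chi$, which is finite. Then $d\le\lambda\chi-(\lambda-\epsilon')\varpi$. Since $\inf\varpi/\chi>0$, this forces $\lambda\le\epsilon'$. ∎

## 3 Self-energies and integration over a site energy

Following [9], we work with the difference of the retarded and advanced self-energies. Their common real shift disappears on integration over the site energy.

For $E\in\mathbb R$ put $E_\pm=E\pm iz/2$ and

$$G^\pm=(H-E_\pm)^{-1},\qquad X=-i(G^+-G^-)=zG^+G^-,\qquad A=\operatorname{Im}G^+ .$$

For real $\lambda$, the numbers $|\lambda-E_+|$ and $|\lambda-E_-|$ agree up to a factor $3M^2$. The spectral theorem therefore gives

$$\operatorname{Re}X\ge0,\qquad |X|\lesssim A\lesssim1,\qquad |X|^2\lesssim A.\tag{15}$$

A prime refers to the matrix $H'$ with site 1 removed, and $\mathbf h=(h_j)_{j\ge2}$ is the vector of hoppings from site 1. Put

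$$\sigma^\pm=E_\pm+\langle\mathbf h,G'^{\pm}\mathbf h\rangle,\qquad \eta=\operatorname{Im}\sigma^+=\tfrac q2+\langle\mathbf h,A'\mathbf h\rangle,\qquad D=-i(\sigma^+-\sigma^-)=z+\langle\mathbf h,X'\mathbf h\rangle .$$

These quantities do not depend on $\varepsilon_1$, and $q\le\operatorname{Re}D\le|D|\lesssim\eta$. The Schur complement formula gives

$$X_{11}=D\,G^+_{11}G^-_{11}=\frac D{(\varepsilon_1-\sigma^+)(\varepsilon_1-\sigma^-)},\qquad A_{11}=\frac\eta{|\varepsilon_1-\sigma^+|^2}.\tag{16}$$

In particular,

$$\int_{\mathbb R}X_{11}\,d\varepsilon_1=2\pi,\qquad\int_{\mathbb R}A_{11}\,d\varepsilon_1=\pi,\qquad \mathbb EA_{11}\le\pi/W.\tag{17}$$

The last bound is Wegner's estimate [12], and it also holds for minors.

Bessel kernels are familiar from self-consistent equations on trees [10]. Here the integration produces a square, which is why the equation has a probabilistic meaning.

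**Lemma 7.** *For $w>0$,*

$$\int_{\mathbb R}(1-e^{-wX_{11}})\,d\varepsilon_1=2\pi w\int_0^\infty J_1(2\sqrt{wv})^2\,(1-e^{-vD})\,\frac{dv}v.\tag{18}$$

*Proof.* By residues, $\int X_{11}^{m+1}d\varepsilon_1=2\pi\binom{2m}mD^{-m}$. The left side is therefore

$$2\pi w\sum_{m\ge0}\binom{2m}m\frac{(-w/D)^m}{(m+1)!}.$$

On the right side, the term $1$ contributes $2\pi w$. The remaining terms of the series are obtained by integrating the expansion [14]

$$J_1(2\sqrt y)^2=\sum_{m\ge1}\binom{2m}m\frac{(-1)^{m-1}y^m}{(m-1)!\,(m+1)!}$$

against $-e^{-vD}dv/v$. Both interchanges of sum and integral are absolutely convergent. ∎

Let $\mathbf h^>$ consist of the entries of $\mathbf h$ with $|h_j|>L$, and let $\mathbf h^<=\mathbf h-\mathbf h^>$. Put $c_0=(1-1/s)/4$ and $\ell=W^{(1+1/s)/2}$.

**Lemma 8.** *Let $W\ge1$. For all $E$ and all $u>0$,*

$$\mathbb E\eta^{1/2}\lesssim1,\qquad\sum_j\mathbb E\min(1,uh_j^2A'_{jj})\lesssim u+u^b,\qquad\mathbb E\min(1,\langle\mathbf h^>,A'\mathbf h^>\rangle)\lesssim L^{1-s}.\tag{19}$$

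*If $|E|\le W/2-\ell$, then also*

$$\mathbb E\int_{|\varepsilon_1|>W/2}A_{11}\,d\varepsilon_1\lesssim\delta^{c_0}.\tag{20}$$

*Proof.* Consider matrices of size $n\le N$ with the same entry laws. Let $\eta_n$ be the corresponding $\eta$, and put $a_n=\mathbb E\eta_n^{1/2}$. Let $\mathbf h^S$ keep the entries whose modulus lies in a set $S$.

Apply Jensen's inequality to the signs of the $h_j$, then subadditivity of $\min(1,\cdot)$, and then integrate over $\varepsilon_j$ using (16) for $H'$. This gives

$$\mathbb E\min(1,u\langle\mathbf h^S,A'\mathbf h^S\rangle)\le\sum_j\mathbb E\min\big(1,u(h^S_j)^2A'_{jj}\big)\le4\int_S\mathbb E\min\big(ux^2,x\sqrt{u\eta_{n-1}}\big)\,\nu(dx).\tag{21}$$

For $x>1$ use $\min(ux^2,x\sqrt{u\eta})\le u^bx^s\eta^{1-b}$. The right side of (21) is then at most $4(u+u^ba_{n-1}^{2-2b})$.

With $u=1/y$ this bounds $\mathbb P(\langle\mathbf h,A'\mathbf h\rangle>y)$. Integrating the tail bound yields

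$$a_n\le\sqrt M+C+Ca_{n-1}^{(1-b)/b}.$$

Since $a_1\le\sqrt M$, induction gives $a_n\le C\sqrt M$. This proves the first two bounds in (19). The third follows from (21) and $\int_{x>L}x\,d\nu\le L^{1-s}$.

Next, $|\sigma^+-E|\le M+\|\mathbf h\|(2\eta/q)^{1/2}$. Splitting the entries of $\mathbf h$ at modulus 1 gives $\mathbb E\|\mathbf h\|\le2W^{1/s}$. By Cauchy–Schwarz, $\mathbb E|\sigma^+-E|^{1/2}\lesssim W^{1/(2s)}$.

The integral in (20) is at most $\pi$, and it is at most $4\eta/\ell$ when $|\sigma^+-E|\le\ell/2$. So it is always at most $C(|\sigma^+-E|/\ell)^{1/2}$, whose expectation is $\lesssim W^{-c_0}$. ∎

## 4 The self-consistent equation at finite $N$

A hat denotes the Laplace transform. The transform of the measure in (5) is $\widehat{\mathcal R}_\nu(z)=\int_0^\infty e^{-\psi_z(u)}du$.

**Proposition 9.** *We have $|\widehat R_N(z)-\widehat{\mathcal R}_\nu(z)|\lesssim\delta^c$.*

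*Proof.* Both terms are at most $M$ in modulus, so we may assume that $\delta$ is small. Take $L=\delta^{-c_0/2}$. Until Step 3, let $|E|\le W/2-\ell$. Define

$$f_u(\zeta)=\int_{x\le L}(1-e^{-ux^2\zeta})\,\nu(dx),\qquad\Psi(u)=zu+\frac WN\sum_{j\ge1}f_u(X_{jj}),\qquad\Psi'(u)=zu+\frac WN\sum_{j\ge2}f_u(X'_{jj}).$$

On the right half-plane, $f_u$ is $uL$-Lipschitz, vanishes at 0 and has nonnegative real part. In particular $\operatorname{Re}\Psi(u)\ge qu$ and $\operatorname{Re}\Psi'(u)\ge qu$.

*Step 1: adding one site.* We claim that

$$r(u):=\mathbb E\big|\,\mathbb E[e^{-uD}\mid H']-e^{-\Psi'(u)}\big|\lesssim\min\big(\delta^ce^{-qu/2},\sqrt u\big).\tag{22}$$

Put $Q=\langle\mathbf h^>,A'\mathbf h^>\rangle$. By (15) and Cauchy–Schwarz, replacing $\mathbf h$ by $\mathbf h^<$ changes $D$ by $\lesssim Q+\sqrt{Q\eta}$. Since $\min(1,\sqrt{Q\eta})\le\min(1,Q)^{1/4}(1+\eta)^{1/4}$, (19) gives

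$$\mathbb E\min(1,Q+\sqrt{Q\eta})\lesssim L^{(1-s)/4}.$$

By (12), (15) and (17), the remaining off-diagonal terms satisfy

$$\mathbb E\Big|\sum_{j\ne k}h_j^<h_k^<X'_{jk}\Big|^2\le2(LW/N)^2\,\mathbb E\operatorname{Tr}|X'|^2\lesssim L^2\delta .$$

So $D_0=z+\sum_j(h_j^<)^2X'_{jj}$ obeys $\mathbb E\min(1,|D-D_0|)\lesssim\delta^c$. Both $D$ and $D_0$ have real part at least $q$, whence

$$\mathbb E|e^{-uD}-e^{-uD_0}|\lesssim\delta^ce^{-qu/2}.$$

By independence, $\mathbb E[e^{-uD_0}\mid H']=e^{-zu}\prod_j(1-\zeta_j)$, where $\zeta_j=(W/N)f_u(X'_{jj})$. Here $|1-\zeta_j|\le1$ and $\operatorname{Re}\zeta_j\ge0$. The product therefore differs from $e^{-\sum\zeta_j}$ by at most $\sum|\zeta_j|^2$, whose expectation is $\lesssim u^2L^2\delta$. This proves the first bound in (22).

The second bound is trivial for $u\ge1$. For $u\le1$ it follows from (19), which gives $\mathbb E|1-e^{-uD}|\le2\mathbb E\sqrt{u|D|}\lesssim\sqrt u$ and $\mathbb E|\Psi'(u)|\lesssim u+u^b$.

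By (11) and (22), we also have $\mathcal Kr\lesssim\delta^c\varpi$.

*Step 2: closing the equation.* Removing one site has a bounded total effect on the diagonal of the resolvent, a fact used for Lévy matrices in [11]. Indeed,

$$\sum_{j\ge2}|G^\pm_{jj}-G'^{\pm}_{jj}|=\sum_{j\ge2}\frac{|G^\pm_{j1}|^2}{|G^\pm_{11}|}\le\frac2q .$$

Hence $|\Psi(u)-\Psi'(u)|\lesssim uL\delta$ and $\|e^{-\Psi}-e^{-\Psi'}\|_\infty\lesssim L\delta$.

Fix $u$, and put $\xi=\Psi(u)-zu-\mathcal K_L(1-e^{-\Psi})(u)$. Define $\xi'$ in the same way from $\Psi'$. Then $|\xi-\xi'|\lesssim uL^2\delta$.

Let $\Phi(\zeta)=\bar\zeta/\max(|\zeta|,u\sqrt\delta)$. This function is bounded by 1, is $(u\sqrt\delta)^{-1}$-Lipschitz, and satisfies $|\zeta|\le\zeta\Phi(\zeta)+u\sqrt\delta$. Because $\xi$ is invariant under permutations of the sites,

$$\mathbb E[\xi\,\Phi(\xi)]=\mathbb E\big[\big(Wf_u(X_{11})-\mathcal K_L(1-e^{-\Psi})(u)\big)\,\Phi(\xi)\big].$$

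The first factor on the right has mean modulus $\lesssim uL$. Replacing $\Phi(\xi)$ by $\Phi(\xi')$ and $\Psi$ by $\Psi'$ therefore costs $\lesssim uL^3\sqrt\delta$.

Now condition on $H'$ and extend the integral over $\varepsilon_1$ to $\mathbb R$. By (20), the extension costs $\lesssim uL\delta^{c_0}$. By (18),

$$\int_{\mathbb R}f_u(X_{11})\,d\varepsilon_1=\int k_L(u,v)(1-e^{-vD})\,dv,$$

so what remains is at most $\mathcal Kr(u)$ in modulus. Altogether

$$\mathbb E|\xi'|\lesssim u(L^3\sqrt\delta+L\delta^{c_0})+\mathcal Kr(u)\lesssim\delta^c\varpi(u).$$

Lemma 6 gives $\mathbb E|\Psi'-\psi_z|\lesssim\delta^c\varpi$. Since $1/D=\int_0^\infty e^{-uD}du$, we conclude that

$$|\mathbb E(1/D)-\widehat{\mathcal R}_\nu(z)|\le\int_0^\infty\big(r(u)+e^{-qu}\,\mathbb E|\Psi'(u)-\psi_z(u)|\big)\,du\lesssim\delta^c.$$

*Step 3: integration over energy.* The spectral theorem and a residue calculation give

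$$\widehat R_N(z)=\frac1{2\pi}\int_{\mathbb R}\mathbb E[G^+_{11}G^-_{11}]\,dE.$$

For $|E|\le W/2-\ell$, equations (16), (17) and (20) show that

$$W\,\mathbb E[G^+_{11}G^-_{11}]=2\pi\,\mathbb E(1/D),\qquad W\,\mathbb EA_{11}=\pi,$$

both up to errors $\lesssim\delta^c$. Since $\ell/W\le\delta^c$, these energies contribute $\widehat{\mathcal R}_\nu(z)$ up to the allowed error.

Finally, $\int_{\mathbb R}A_{11}\,dE=\pi$, so the integral of $\mathbb EA_{11}$ over all other energies is $\lesssim\delta^c$. As $|G^+_{11}G^-_{11}|\lesssim A_{11}$, those energies are negligible. ∎

## 5 Return to the time domain and the exponential phase

By the spectral theorem, $R_N$ is the characteristic function of a symmetric probability measure, namely the averaged law of the difference of two energies.

**Lemma 10.** *Let $P_1,P_2$ be characteristic functions of symmetric probability measures $\mu_1,\mu_2$, with $\mu_2(|\omega|>y)\le Cy^{1-s}$ for $y\ge1$. Suppose that $|\widehat P_1(z)-\widehat P_2(z)|\lesssim\epsilon$ for all $M$ and all admissible $z$. Then*

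$$|P_1(t)-P_2(t)|\le C(1+t)^C\epsilon^c\qquad(t\ge0).$$

*Proof.* We may assume $\epsilon\le1$. Let $q=1/(1+t)$. The function $p_i(\omega)=\pi^{-1}\operatorname{Re}\widehat P_i(q+i\omega)$ is the density of $\mu_i$ convolved with a Cauchy law of width $q$. Its Fourier transform at $t$ is $e^{-qt}P_i(t)$. For $Y\ge1$,

$$\|p_1-p_2\|_1\le2\int_{|\omega|\le Y}|p_1-p_2|+2\int_{|\omega|>Y}p_2\le C(1+t+Y)^C\epsilon+CY^{1-s}.$$

Take $Y$ to be a small negative power of $\epsilon$. ∎

*Proof of Theorem 1.* By (14),

$$0\le1-q\widehat{\mathcal R}_\nu(q)\le Cq^{1-s}\qquad(q\ge1).\tag{23}$$

Keep $\nu$ fixed. For large $n$, consider the ensemble of size $n^2$ and bandwidth $n$ in which $|h|$ has law $\nu/n$ on $(0,\infty)$, with the remaining mass at 0. Its kernel is again (4), and its value of $\delta$ is $2/n$.

Let $\mu$ be a vague limit point of the associated measures. Proposition 9 gives $\widehat{\mathcal R}_\nu(z)=\int(z-i\omega)^{-1}\mu(d\omega)$. By (23), $\mu$ is a probability measure and

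$$\mu(|\omega|>q)\le2\big(1-q\widehat{\mathcal R}_\nu(q)\big)\le Cq^{1-s}.$$

By uniqueness of Laplace transforms, the characteristic function of $\mu$ is a density for the measure in (5). Proposition 9 and Lemma 10 now give (7). ∎

From here on, constants may depend on $F$ and $W$. Concavity of $F$ gives $c\le C_N\le C\ln N$ in (3).

*Proof of Theorem 2.* Laplace's method gives $E_1=N^{-\tau_1+o(1)}$. Use units with $E_1=1$. Then (6) holds with $\Omega=1$ and $s=3/2$, and $\delta\le N^{-c}$.

Under the probability measure $2\pi x^2\nu(dx)$, the variable $g$ has density proportional to $N^{F(g)-g}$. The set $g<(g_1+2\tau_1)/2$ has mass at most $N^{-c}$, and $x\le N^{-c}$ outside it. Hence $\int x^2\min(1,x^2)\,d\nu\le N^{-c}$.

Since $\mathcal K1(u)=u$, equation (13) gives

$$|\psi_z(u)-(z+1)u|\le\int k(u,v)e^{-qv}dv\le2\pi u\int x^2\min(1,ux^2/q)\,d\nu\lesssim(u+u^2)N^{-c}.$$

Thus $|\widehat{\mathcal R}_\nu(z)-(z+1)^{-1}|\lesssim N^{-c}$. Apply Proposition 9, and then Lemma 10 with $P_2(t)=e^{-|t|}$. ∎

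## 6 Stretched-exponential decay in the multifractal phase

### 6.1 The kernel at the scale $E_0$

Write $E_0=N^{-\tau_N}$. Up to an additive term $O(\ln\ln N/\ln N)$ that does not depend on $\tau_N$, equation (9) reads $1-\tau_N+F(2\tau_N)=0$ in case (MF) and $1+F(2\tau_N)=0$ in case (WE). Both left sides have positive derivative at $\tau^*$. So there is a unique nearby solution, and $\tau_N=\tau^*+O(\ln\ln N/\ln N)$.

Put $\beta_N=F'(2\tau_N)$ and $n(x)=\pi_N(E_0x)/\pi_N(E_0)$. In both cases, concavity and Taylor's formula give

$$n(x)\le x^{-2\beta_N}\quad(x>0),\qquad n(x)\sim x^{-2\beta_N}\sim x^{-2\beta}\quad\text{uniformly for }|\ln x|\le(\ln N)^{1/3}.\tag{24}$$

The function $n$ is unimodal. Since $g_0>2\tau^*$, it has a maximum at some $x_0\le N^{-c}$.

For the rest of this section assume (MF) and use units with $E_0=1$. Then $\nu(dx)=n(x)\,dx/x$.

Fix $s\in(1,2\beta)$. By (24), the left side of (6) is at most $C\Omega^{1-2\beta_N}$, so (6) holds for a large constant $\Omega$. Also $0<\tau^*<1$, because $F(2\tau^*)<0$. Put $\Theta=(\ln N)^3$. Theorem 1 then gives

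$$\sup_{t\le\Theta}|R_N(t)-\mathcal R_\nu(t)|\le N^{-c}.\tag{25}$$

Put $c_\beta=2\pi\int_0^\infty x^{1-2\beta}J_1(2x)^2dx$.

**Lemma 11.** *For large $N$,*

$$k(u,v)\le c_{\beta_N}u^{\beta_N}v^{\beta_N-2}\qquad\text{for all }u,v>0,\tag{26}$$

$$k(u,v)\sim c_\beta u^\beta v^{\beta-2}\qquad\text{uniformly for }u,v\in[\Theta^{-1},\Theta],\tag{27}$$

$$0\le\partial_uk(u,v)\le Cu^{\beta_N-1}v^{\beta_N-2}\qquad\text{for }u,v\le\Theta.\tag{28}$$

*Proof.* Let $r=2\sqrt{uv}$ and $B(y)=y^2J_1(y)^2\le C\min(y^4,y)$. Then

$$k(u,v)=\frac\pi{2v^2}\int B(y)\,n(y/r)\,\frac{dy}y .$$

Together with (24), this gives (26) and (27).

Writing $n(x)=-\int_x^\infty dn$ and using Fubini's theorem, we obtain

$$u\,\partial_uk=\frac\pi{4v^2}\int B(rx)\,(-dn(x)).$$

By unimodality, the variation of $n$ on $[x,2x]$ is at most $2x^{-2\beta_N}$. Summing over dyadic intervals justifies the differentiation and gives the upper bound in (28).

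The negative part of the last integral comes from $x\le x_0$. It is at most $Cr^4x_0^4n(x_0)\le Cr^4x_0^2$. The interval $[1/(4\Theta),1/(2\Theta)]$ contributes at least $cr^4\Theta^{-4}$, which is larger. This gives the lower bound. ∎

### 6.2 The scaling limit

For $q\ge0$ put

$$\mathcal G_q(y)=c_\beta\int_0^\infty v^{\beta-2}\big(1-e^{-qv-yv^\beta}\big)\,dv.$$

The ratio $\mathcal G_q(y)/y$ decreases strictly from $\infty$ to 0. So the equation $y=\mathcal G_q(y)$ has a unique positive solution $y(q)$. This is the self-consistency condition of [9] in different variables. The Appendix shows that $y(0)=y_0$.

**Lemma 12.** *If $q_N>0$ and $q_N\to q\in[0,\infty)$, then $\psi_{q_N}(u)\to qu+y(q)u^\beta$ for every $u$. Moreover $\psi_{q_N}(u)\le q_Nu+Cu^{\beta_N}$ for large $N$.*

*Proof.* Let $y>y(q)$. By (26), for large $N$ the iteration in Lemma 5 preserves the bound $q_Nu+yu^{\beta_N}$. This proves the upper bounds.

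Now let $0<y<y(q)$. Choose a compact interval $I\subset(0,\infty)$ containing $u$ such that $\mathcal G^I_q(y)>y$, where the superscript restricts the integral to $I$. Put

$$y_N=\inf_{v\in I}\frac{\psi_{q_N}(v)-q_Nv}{v^\beta}.$$

By (13) and (27), $y_N\ge(1-o(1))\,\mathcal G^I_{q_N}(y_N)>0$. If $y_N\le y$, concavity gives $\mathcal G^I_{q_N}(y_N)\ge(y_N/y)\,\mathcal G^I_{q_N}(y)$, which is a contradiction for large $N$. ∎

Lemma 12 gives

$$\widehat{\mathcal R}_\nu(q)\to\int_0^\infty e^{-qu-y(q)u^\beta}du\qquad(q>0).$$

The measures $\mu$ of Section 5 are tight by (23). Hence $\mathcal R_\nu$ converges locally uniformly to a characteristic function $\mathcal R_\kappa$ with this Laplace transform. Together with (25) and the Appendix, this proves Theorem 3(i).

### 6.3 Long times

Let $t=t_N\to\infty$, with $t_0:=t+1\le\Theta$. We prove that

$$-\ln\mathcal R_\nu(t)\sim y_0t^\beta .$$

By (25), this implies Theorem 3(ii) for a sufficiently small $c$. The times in that theorem lie in the present range because $\beta>1/2$.

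Write $\phi_\lambda(v)=\mathbb E[e^{\lambda T_v};\,T_v\le t_0]$.

*Step 1: long subfamilies.* For every $q>0$,

$$\phi_0(v)\le e^{qt_0-\psi_q(v)},\qquad 1-\phi_0(v)\le\frac{1-e^{-\psi_q(v)}}{1-e^{-qt_0}}.$$

Take $q=t^{-2}$ in the first inequality and $q=t^{-1/2}$ in the second. Lemma 12 gives

$$\phi_0(v)\to e^{-y_0v^\beta},\qquad1-\phi_0(v)\le C\min(1,v^{\beta_N}).\tag{29}$$

Let $\rho=\mathcal K(1-\phi_0)$. This is the mean number of children whose families have total length above $t_0$. By (26), (27) and dominated convergence,

$$\rho(u)\le Cu^{\beta_N},\qquad\rho(u)\sim y_0u^\beta\quad\text{uniformly for }\Theta^{-1}\le u\le t_0.\tag{30}$$

*Step 2: a hitting problem.* Let $\Pi_u(dy)=\int k(u,v)\,\mathbb P(T_v\in dy)\,dv$, restricted to $0<y\le t_0$. Only $v\le t_0$ contributes. By (28), $\partial_u\Pi_u$ is therefore a positive measure for $u\le t_0$.

Let $(S_u)_{u\le t_0}$ start at 0, have unit drift, and make Poisson jumps with intensity $\partial_u\Pi_u(dy)\,du$. Long and short subfamilies are independent, so

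$$\mathbb P(T_u\in dx)=e^{-\rho(u)}\,\mathbb P(S_u\in dx)\qquad\text{on }(0,t_0].$$

The occupation measure of an increasing path made of unit drift and jumps is Lebesgue measure on its range. Put $U_x=\inf\{u:S_u\ge x\}$, so that $U_x\le x$. Then (5) gives

$$\mathcal R_\nu(x)=\mathbb E\big[e^{-\rho(U_x)};\,S_{U_x}=x\big]\qquad\text{for almost every }x\le t_0.\tag{31}$$

*Step 3: an exponential moment.* We use a truncated exponential moment, as in the large-deviation theory of sums with stretched-exponential tails [13]. Define

$$\Delta(\lambda)=c_{\beta_N}\int_0^\infty v^{\beta_N-2}\big(\phi_\lambda(v)-\phi_0(v)\big)\,dv.$$

Lemma 12 gives $\mathbb E\min(1,T_v)\le Cv^{\beta_N}$ for $v\le1$. So $\Delta$ is finite and continuous on $[0,\infty)$, and $\Delta(0)=0$. By (26),

$$\ln\mathbb Ee^{\lambda S_u}\le\lambda u+\Delta(\lambda)u^{\beta_N}.$$

Fix $\epsilon\in(0,y_0/3)$, and let $\lambda_*=(y_0-2\epsilon)t_0^{\beta-1}$. If $0\le\lambda\le\lambda_*$ and $\Delta(\lambda)\le\epsilon$, then

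$$\phi_\lambda(u)\le e^{-\rho(u)}\,\mathbb Ee^{\lambda S_u}\le\exp\big(\lambda_*u+\epsilon u^{\beta_N}-\rho(u)\big)\qquad(u\le t_0).\tag{32}$$

By (30), for large $N$ the last exponent is negative on $[1,t_0]$ and at most $Cu^{\beta_N}$ on $(0,1]$. For fixed $u$ it tends to $-(y_0-\epsilon)u^\beta$.

We claim that $\Delta(\lambda_*)<\epsilon$ for large $N$. Otherwise, along a subsequence there is $\lambda\le\lambda_*$ with $\Delta(\lambda)=\epsilon$. By (29) and (32), $\phi_\lambda(v)-\phi_0(v)\le C\min(1,v^{\beta_N})$. The reverse Fatou lemma then gives

$$\epsilon\le\mathcal G_0(y_0)-\mathcal G_0(y_0-\epsilon)<y_0-(y_0-\epsilon)=\epsilon,$$

a contradiction.

*Step 4: upper bound.* The process $\mathcal M_u=e^{\lambda_*S_u}/\mathbb Ee^{\lambda_*S_u}$ is a martingale with mean one. On the event $S_{U_x}=x$, (32) gives $e^{-\rho(U_x)}\le Ce^{-\lambda_*x}\mathcal M_{U_x}$. Optional stopping in (31) and continuity of $\mathcal R_\nu$ yield

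$$\mathcal R_\nu(t)\le Ce^{-\lambda_*t}=\exp\big[-(y_0-2\epsilon+o(1))\,t^\beta\big].$$

*Step 5: lower bound.* By Step 3,

$$m:=\int v^{\beta_N-2}\,\mathbb E[T_v;\,T_v\le t_0]\,dv\le C\Delta(\lambda_*)/\lambda_*\le C\epsilon\,t^{1-\beta},$$

with $C$ independent of $\epsilon$.

Let $x\in[t,t_0]$. If $S$ misses $x$, then either $S_{t/2}>x$, or $S$ jumps over $x$ after time $t/2$. By Markov's inequality, the first event has probability at most $Ct^{\beta-1}m$.

For the second event, use the compensation formula, (28), and the fact that the occupation density of $S$ is at most 1. Its probability is at most

$$\mathbb E\int_{t/2}^{t_0}\mathbf 1_{S_u\le x}\;\partial_u\Pi_u\big((x-S_u,t_0]\big)\,du\le Ct^{\beta-1}m.$$

For small $\epsilon$, the process therefore hits $x$ with probability at least $1/2$. By (30), (31) and continuity,

$$\mathcal R_\nu(t)\ge\tfrac12\exp\Big[-\sup_{u\le t_0}\rho(u)\Big]=\exp\big[-(y_0+o(1))\,t^\beta\big].$$

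Letting $\epsilon\downarrow0$ in Step 4 completes the proof of Theorem 3. ∎

## 7 Strong bonds in the weakly ergodic phase

We prove Theorem 4. A rare strong bond at the initial site creates two approximate eigenstates far from the bulk of the spectrum, and these decay slowly.

Use units with $E_0=1$. Then $N\,\mathbb P(|h|\in dx)=n(x)\,dx/x$ with $n$ as in (24), and $|\varepsilon_j|\le N^{-c}$.

Let $\mathbf h$ be a vector of at most $N$ independent hoppings, and let $P\ge0$ be a random matrix independent of it. Averaging over signs as in (21), then using (24) and Jensen's inequality, gives

$$\mathbb E\min\big(1,\langle\mathbf h,P\mathbf h\rangle/y\big)\le C\big(\max_j\mathbb EP_{jj}/y\big)^{\beta_N}\qquad(y>0).\tag{33}$$

Put $L=(C_1t)^{1/\beta_N}$, where $C_1$ is a large constant chosen below. In this section $H'$ is the minor without sites 1 and 2, and $\mathbf h_1,\mathbf h_2$ are the couplings of those sites to it. Let $P$ be the spectral projection of $H'$ onto $\{|\lambda|>L/2\}$.

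We have $P_{jj}\le\min(1,4(H'^2)_{jj}/L^2)$. Applying (33) to row $j$, with the identity matrix, gives $\mathbb EP_{jj}\le CL^{-2\beta_N}$. A second use of (33) gives a constant $B_0$, independent of $C_1$, such that with probability at least $1/2$

$$\|\mathbf h_i\|\le B_0,\qquad\|P\mathbf h_i\|\le B_0L^{-\beta_N}\qquad(i=1,2).\tag{34}$$

This event is independent of $H_{12}$.

Suppose that (34) holds and that $x=H_{12}\in[L,2L]$. Put

$$\varphi_\pm=\frac{e_1\pm e_2}{\sqrt2},\qquad v_\pm=\frac{\mathbf h_1\pm\mathbf h_2}{\sqrt2},\qquad\chi_\pm=(\pm x-H')^{-1}(1-P)v_\pm,$$

where the inverse is taken on the range of $1-P$. Then $\|\chi_\pm\|\le C/L$, and

$$(H\mp x)(\varphi_\pm+\chi_\pm)=Pv_\pm+\sum_{i=1,2}\langle\mathbf h_i,\chi_\pm\rangle\,e_i+O(N^{-c}).$$

The right side has norm at most $CL^{-\beta_N}$. By Duhamel's formula,

$$\big|(e^{-itH})_{11}-\cos(tx)\big|\le C\big(tL^{-\beta_N}+L^{-1}\big)\le\tfrac14$$

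once $C_1$ is large.

For large $C_1$, at least half of the interval $[L,2L]$ satisfies $|\cos tx|\ge1/2$. By (24), $H_{12}$ lies in this set with probability at least $cL^{-2\beta_N}/N$.

The same argument applies with site 2 replaced by any other site. The resulting $N-1$ events are disjoint, because $L>B_0$ for large $C_1$. Hence

$$R_N(t)\ge cL^{-2\beta_N}=c\,(C_1t)^{-2}.\qquad∎$$

## 8 Conclusions and Discussion

When the level width lies well between the level spacing and the bandwidth, the averaged quantum return problem reduces to the classical branching process (4)–(5). For the multifractal ensembles this gives two exponents, $\kappa$ for the initial decay and $(1+\kappa)/2$ for the stretched exponential.

As an example, take the log-normal ensemble $F(g)=-(g-\gamma)^2/(4p\gamma)$. Its values of $\kappa$ were computed in [6].

- For $p<1$ and $\max(2,4p)<\gamma<4/(2-p)$, Theorem 3 gives the stretch exponent
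$$\frac12\left(1+\sqrt{\frac{4-(2-p)\gamma}{p\gamma}}\right).$$
As $\gamma$ approaches the localization transition, this tends to $1/2$, whereas $\kappa$ tends to 0.
- For $1/p<\gamma<\min(4p,4/p)$, Theorem 4 excludes (1). This region contains the line $p=1$, $1<\gamma<4$, which [6] compares with random regular graphs.

Theorem 4 concerns the survival probability (2), which includes all energies. It says nothing about energy-filtered initial states, or about the Anderson model on a regular graph itself, where the hoppings are bounded. We do not claim that its exponent 2 is optimal, and we have not optimized the constant $c$ in Theorem 3.

## Appendix: Constants and short times

The Weber–Schafheitlin integral [14] gives

$$\int_0^\infty J_1(y)^2y^{-\kappa}dy=\frac{\Gamma(\kappa)\,\Gamma(2-\beta)}{2^\kappa\,\Gamma(\beta)^2\,\Gamma(1+\beta)},\qquad\text{so}\qquad c_\beta=\frac{\pi\,\Gamma(\kappa)\,\Gamma(2-\beta)}{\Gamma(\beta)^2\,\Gamma(1+\beta)}.$$

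Integration by parts gives

$$\mathcal G_0(y)=\frac{c_\beta\,\Gamma(2-1/\beta)}{1-\beta}\,y^{(1-\beta)/\beta}.$$

Its positive fixed point is the number $y_0$ in (10).

Since $\mathcal G_q(y)\le C(q^{1-\beta}+y^{(1-\beta)/\beta})$, we have $y(q)=O(q^{1-\beta})$ as $q\to\infty$. Substituting $v\to v/q$ then yields $y(q)\sim c_\beta\Gamma(\beta)q^{1-\beta}/(1-\beta)$. Therefore

$$1-q\widehat{\mathcal R}_\kappa(q)\sim a\,q^{-\kappa},\qquad a=\frac{\pi\,\Gamma(\kappa)\,\Gamma(1-\beta)}{\Gamma(\beta)}.$$

Put $d_\epsilon(x)=\epsilon^{-\kappa}\big(1-\mathcal R_\kappa(\epsilon x)\big)$. The inequality $1-\cos y\le Cy^2/(1+y^2)$ and the last display give $0\le d_\epsilon(x)\le C|x|^\kappa$.

Because $\mathcal R_\kappa$ is a real characteristic function, $\sqrt{d_\epsilon}$ is even and subadditive. The functions $d_\epsilon$ are therefore locally equicontinuous. As $\epsilon\downarrow0$, their Laplace transforms converge to $aq^{-1-\kappa}$. By the Arzelà–Ascoli theorem and uniqueness of Laplace transforms,

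$$d_\epsilon(x)\to\frac{a\,x^\kappa}{\Gamma(1+\kappa)}\qquad(x\ge0).$$

This is the short-time law in Theorem 3(i).
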